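\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hsig}{\hat{\sigma}}
\newcommand{\pst}{p^{\star}}
\newcommand{\pmin}{p^{\star}_{\min}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\bigot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bfseries A Short Proof of the Fast Rate for Online A-Optimal Design}
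\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online A-optimal design, where a learner estimates the parameter of a linear model by spreading $T$ measurements over a basis of covariates, each with its own unknown noise level. Fontaine, Perrault, Valko and Perchet showed that an upper-confidence Frank--Wolfe algorithm has regret $\bigo(\log^2(T)/T^2)$ for this problem. We give a short and self-contained proof of their theorem, for the same algorithm and under the same assumptions. We compare the selected covariate with a single under-sampled one, and then read the regret off a $\chi^2$ identity. Neither matrix perturbation nor convex optimization theory is used. The argument gives the stronger bound $\bigo(\log(T)/T^2)$, which in general cannot be improved for this algorithm. It also shows that the exploration bonus and the linear pre-sampling phase can both be dropped.
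\end{abstract}

\section{Introduction and related work}

When measurements are expensive, the precision of an estimate depends on where they are taken. Optimal experiment design \citep{pukelsheim} makes this choice by minimizing a function of the covariance matrix of the estimator, which for A-optimality is its trace. If some experiments are noisier than others, the best design depends on the noise levels. These are seldom known beforehand, so the experimenter has to learn them from the very measurements that are being allocated.

\citet{fpvp} studied this sequential problem for a linear model in $\bR^d$. Their main result, Theorem~2,\footnote{We use the numbering of the arXiv version of their paper.} concerns $d$ covariates forming a basis. It bounds by $\bigo(\log^2(T)/T^2)$ the regret of an algorithm that follows an optimistic estimate of the gradient of the loss. Their proof first controls the estimated gradient through perturbation bounds on inverse matrices. It then computes the loss with cofactors, checks that it is strongly convex with an interior minimizer, and makes it smooth by a pre-sampling reduction of \citet{regularized}. The rate finally comes from the analysis of the upper-confidence Frank--Wolfe method by \citet[Theorem~7]{ucbfw}. We know of no other proof for this algorithm.

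Related allocation rules have been analyzed by working directly with the sample counts. \citet{antos} and \citet{carpentier} estimate several means uniformly well, the former with empirical variances and forced sampling, the latter with upper confidence bounds. The work closest to ours in technique is that of \citet{mcucb} and \citet{cma} on stratified Monte Carlo integration, where the loss has the same form as here. These papers give rates $\bigot(T^{-3/2})$. We borrow two ideas from this line of work: to compare an over-sampled arm with another arm at the last time it is drawn, and to turn one-sided bounds on the counts into two-sided ones by means of the budget constraint.

More recently, \citet{aznag23,aznag25} reached the rate $\bigot(T^{-2})$, and then $\bigo(\log(T)/T^2)$, in multi-group mean estimation. Their rule needs valid confidence bounds on the variances, and its analysis goes through the fixed points of a dynamical system. \citet{wei} obtained $\bigo(\log(T)/T^2)$ with phased rules, and stressed that optimism is unnecessary in such problems. This rate was therefore known for other algorithms. These results do not cover the index of \citet{fpvp}, whose bonus is added to the gradient and does not scale with the noise.

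In this work we prove the theorem of \citet{fpvp} from scratch, with one logarithm fewer. The counting argument is short because of the following observation. At every step some arm has received no more than its optimal share of the samples. The index of this arm is nearly as large as at the optimum, \emph{however far behind the arm is}, because what it loses in accuracy is outweighed by the growth of the gradient. So we need no valid confidence bound, no linear lower bound on the counts and no iterative refinement. The whole proof consists of this comparison (Lemma~\ref{lem:key}), an identity (Lemma~\ref{lem:loss}), a Chernoff bound (Proposition~\ref{prop:conc}) and a two-line check of the initialization (Lemma~\ref{lem:init}).

\section{Setting and description of the problem}

\subsection{Description of the setting}

The covariates $X_1,\dots,X_d$, also called arms, form a known basis of $\bR^d$ with Gram matrix $\Gamma$. The $i$-th query of arm $k\in[d]=\{1,\dots,d\}$ returns
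\[
Y_k^{(i)}=X_k^\top\beta^\star+\eps_k^{(i)},
\]
where $\beta^\star\in\bR^d$ is unknown. The variables $\eps_k^{(i)}$, for $k\in[d]$ and $i\geq1$, are independent and centered, with unknown variances $\sigma_k^2>0$. They are $\kappa^2$-subgaussian, that is, $\bE\exp(\lambda\eps_k^{(i)})\leq\exp(\lambda^2\kappa^2/2)$ for all $\lambda\in\bR$. Expanding at $\lambda=0$ shows that $\sigma_k\leq\kappa$.

The budget is $T\geq\max(d,2)$ queries; with fewer than $d$, the loss below is infinite for every policy. We write $T_k(t)$ for the number of queries of arm $k$ among the first $t$, and $p_{t,k}=T_k(t)/t$. The vector $p_t$ lies in the probability simplex $\Delta^d$.

\subsection{Definition of the loss function}

The A-optimality criterion of a design $p\in\Delta^d$ is
\[
L(p)=\Tr\big(\Omega(p)^{-1}\big),\qquad\text{where}\quad \Omega(p)=\sum_{k=1}^d\frac{p_k}{\sigma_k^2}X_kX_k^\top,
\]
with $L(p)=+\infty$ if some $p_k$ vanishes. For proportions fixed in advance, $L(p)/T$ is the mean squared error of the least squares estimator of $\beta^\star$.

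\begin{definition}
The regret of a policy is $R(T)=\frac1T\big(L(p_T)-\min_{\Delta^d}L\big)$.
\end{definition}

This is a random variable and, like \citet{fpvp}, we bound its expectation. Set
\[
w_k=\sqrt{(\Gamma^{-1})_{kk}},\qquad S=\sum_{k=1}^d w_k\sigma_k,\qquad \pst_k=\frac{w_k\sigma_k}{S},\qquad \pmin=\min_k\pst_k>0.
\]

\begin{lemma}\label{lem:loss}
For every $p\in\Delta^d$ with positive coordinates,
\[
L(p)=\sum_{k=1}^d\frac{w_k^2\sigma_k^2}{p_k}=S^2+S^2\sum_{k=1}^d\frac{(p_k-\pst_k)^2}{p_k}.
\]
In particular $L$ is minimal at $\pst$, where it equals $S^2$.
\end{lemma}

\begin{proof}
Let $\bX$ be the invertible matrix with rows $X_k^\top$ and let $D=\diag(p_k/\sigma_k^2)$. Then $\Omega(p)=\bX^\top D\bX$ and $\Gamma=\bX\bX^\top$, so $L(p)=\Tr(D^{-1}\Gamma^{-1})$. This is the first equality, and it holds for any positive vector $p$. The second one follows from $w_k\sigma_k=S\pst_k$ and $\sum_k(p_k-\pst_k)^2/p_k=1-2+\sum_k(\pst_k)^2/p_k$.
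\end{proof}

The first expression appears in cofactor form in \citet[Lemma~1]{fpvp}, and $\pst$ is the allocation of \citet{neyman} with weights $w_k$. The second is the usual expansion of a $\chi^2$ divergence. It reduces our task to showing that $p_T-\pst$ is of order $\sqrt{\log(T)/T}$.

\section{A direct analysis of the first-order algorithm}

\subsection{Description of the algorithm}

Let $\hsig_{k,n}^2=\frac1n\sum_{i\leq n}(Y_k^{(i)})^2-\big(\frac1n\sum_{i\leq n}Y_k^{(i)}\big)^2$ be the empirical variance of the first $n$ observations of arm $k$. Algorithm~2 of \citet{fpvp} plugs these estimates into $\nabla L(p_t)$, subtracts a bonus from each coordinate and selects the smallest one. Since $\partial_kL(p)=-w_k^2\sigma_k^2/p_k^2$, this amounts to maximizing the index $I_k(t)$ in Algorithm~\ref{alg}, where we have also written out their two initial phases.

\begin{algorithm}[ht]
\caption{The bandit algorithm of \citet{fpvp}}\label{alg}
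\begin{algorithmic}[1]
\REQUIRE budget $T$, pilot sizes $n_1,\dots,n_d\geq1$
\STATE \emph{Pilot.} Query the arms in turn until each arm $k$ has $n_k$ observations. Set $p^o_k=w_k\hsig_{k,n_k}/\sum_jw_j\hsig_{j,n_j}$ (or $1/d$ if the denominator is zero).
\STATE \emph{Pre-sampling.} Query each arm $k$ at most $\lceil p_k^oT/2\rceil$ more times. Let $N_k$ be its total number of observations so far, and $N=\sum_kN_k$.
\FOR{$t=N,\dots,T-1$}
\STATE Query an arm $k$ that maximizes
\[
I_k(t)=\frac{w_k^2\,\hsig^2_{k,T_k(t)}}{p_{t,k}^2}+B_k(t),\qquad\text{where}\quad B_k(t)=2\sqrt{\frac{3\log(t+1)}{T_k(t)}}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily, and sampling stops as soon as the budget is spent. The pilot sizes of \citet[Corollary~1]{fpvp} are
\begin{equation}\label{eq:pilot}
n_k=\left\lceil\frac{72\kappa^4}{c\,\sigma_k^4}\log(2T)\right\rceil,\qquad c=\frac{e-1}{2e(2e-1)}<\frac1{10}.
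\end{equation}
All that the upper bound will use about the bonus is that, with $b=2\sqrt3$,
\begin{equation}\label{eq:bonus}
0\leq B_k(t)\leq b\sqrt{\log(T)/T_k(t)}.
\end{equation}

\subsection{Concentration of the empirical variances}

Each index involves a single empirical variance, so a scalar bound is enough. Let
\[
m_k=600\,(\kappa/\sigma_k)^4\log T,
\]
and note that the pilot sizes \eqref{eq:pilot} satisfy $n_k\geq m_k$.

\begin{proposition}\label{prop:conc}
With probability at least $1-4d/T^2$, the following event $\cE$ holds:
\[
\left|\frac{\hsig_{k,n}^2}{\sigma_k^2}-1\right|\leq\frac12\sqrt{\frac{m_k}{n}}\qquad\text{for all }k\in[d]\text{ and all integers }n\text{ with }m_k\leq n\leq T.
\]
\end{proposition}

This is a standard Chernoff bound, which we prove in Appendix~\ref{app:conc}. Since $\cE$ covers all these sample sizes at once, it applies to the random counts $T_k(t)$. On $\cE$ the rest of the analysis is deterministic.

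\subsection{Analysis of the convergence of the algorithm}

We show that no arm is ever sampled much beyond its optimal share. For the initial phases this comes from comparing $p^o$ with $\pst$, as in \citet{fpvp}.

\begin{lemma}\label{lem:init}
Suppose that $m_k\leq n_k\leq\pst_kT/8-1$ for all $k$. On $\cE$ we have $N_k\leq\pst_kT$ for all $k$.
\end{lemma}

\begin{proof}
All the ratios $\hsig^2_{j,n_j}/\sigma_j^2$ lie in $[1/2,3/2]$, so $\pst_k/\sqrt3\leq p^o_k\leq\sqrt3\,\pst_k$. Therefore $N_k\leq n_k+1+p_k^oT/2\leq(1/8+\sqrt3/2)\,\pst_kT$, and $1/8+\sqrt3/2<1$.
\end{proof}

The next lemma deals with the loop and is the heart of the proof. It involves the quantity
\[
M=\frac1{\pmin}\max\left(m_1,\dots,m_d,\ \frac{4b^2\log T}{S^4}\right),
\]
which is a constant multiple of $\log T$ and is at least $600\log2$.

\begin{lemma}\label{lem:key}
Suppose that $\cE$ holds and that $N_i\geq m_i$ for all $i$. If the loop selects arm $k$ at step $t$, then
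\[
T_k(t)\leq\pst_k\,t+2\sqrt{Mt}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{M/t}$, $x_i=p_{t,i}/\pst_i$ and $r_i=\sqrt{m_i/T_i(t)}\leq1$. Since $w_i\sigma_i=S\pst_i$ and $T_i(t)\geq x_i\,\pmin\,t$, the bound \eqref{eq:bonus} and the definition of $M$ give, for every arm $i$,
\[
\frac{I_i(t)}{S^2}=\frac{\hsig^2_{i,T_i(t)}}{\sigma_i^2}\cdot\frac1{x_i^2}+\frac{B_i(t)}{S^2},\qquad r_i\leq\frac{\eta}{\sqrt{x_i}},\qquad 0\leq\frac{B_i(t)}{S^2}\leq\frac{\eta}{2\sqrt{x_i}}.
\]
Both $p_t$ and $\pst$ sum to one, so some arm $j$ has $x_j\leq1$. By $\cE$ and the inequality $1-r/2\geq1/(1+r)$, valid for $r\in[0,1]$,
\[
\frac{I_j(t)}{S^2}\geq\frac1{x_j^2(1+r_j)}\geq\frac1{x_j^2+\eta\,x_j^{3/2}}\geq\frac1{1+\eta}\geq1-\eta.
\]
If $x_k\leq1$ there is nothing to prove. Otherwise, by $\cE$ again,
\[
\frac{I_k(t)}{S^2}\leq\frac{1+\eta/2}{x_k^2}+\frac\eta2\leq\frac1{x_k}+\eta.
\]
As $I_k(t)\geq I_j(t)$, we get $1-1/x_k\leq2\eta$. Hence $T_k(t)-\pst_kt=(1-1/x_k)\,T_k(t)\leq2\eta t$.
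\end{proof}

Applied at the last selection of each arm, Lemma~\ref{lem:key} bounds every coordinate of $p_T-\pst$ from above. These coordinates sum to zero, so they are all small, and Lemma~\ref{lem:loss} squares them. This gives the main theorem; the computation is written out in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with the pilot sizes \eqref{eq:pilot} and any amount of pre-sampling allowed by its second step. There is a constant $C$, depending only on $\Gamma$, the $\sigma_k$ and $\kappa$,\footnote{The constant in the proof of \citet{fpvp} depends on the same parameters.} such that for all $T\geq\max(d,2)$,
\[
\bE[R(T)]\leq C\,\frac{\log T}{T^2}.
\]
More precisely, whenever the budget and the pilot sizes satisfy
\begin{equation}\label{eq:large}
m_k\leq n_k\leq\frac{\pst_kT}8-1\ \text{ for all }k\qquad\text{and}\qquad 12\,d\sqrt{\frac MT}\leq\pmin,
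\end{equation}
we have $\bE[R(T)]\leq73\,d^2S^2M/(\pmin T^2)$.
\end{theorem}

In particular $\bE[R(T)]=\bigo(\log^2(T)/T^2)$, which is Theorem~2 of \citet{fpvp}.

\section{Discussion and a lower bound}

\subsection{Discussion of the tuning of the algorithm}

The theorem of \citet{ucbfw} asks the bonus to be a valid confidence width for the gradient, and such a width depends on the instance. Our proof only needs \eqref{eq:bonus} for some fixed $b\geq0$, on which $C$ then depends. It thus covers the bonus of Algorithm~\ref{alg}, any constant multiple of it, and the greedy rule with no bonus at all.

The initial phases can be simplified as well. The choice $N_k=n_k$ is allowed, so linear pre-sampling is optional. Moreover, the sizes \eqref{eq:pilot} involve the unknown ratios $\kappa/\sigma_k$, whereas $n_k=\lceil\log^2T\rceil$ does not. This choice also satisfies \eqref{eq:large} for large $T$, and so it gives the same rate.

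\subsection{A matching lower bound for the algorithm}

The remaining logarithm is not an artifact of the proof. The bonus favors the arms with small optimal proportions, and this moves $p_T$ away from $\pst$ by an amount of order $\sqrt{\log(T)/T}$.

\begin{proposition}\label{prop:lower}
Suppose that $\pst$ is not uniform. Run Algorithm~\ref{alg} with the pilot sizes \eqref{eq:pilot} and full pre-sampling, meaning that $N_k\geq\lfloor p^o_kT/2\rfloor$ for all $k$. There is $c_0>0$ such that $\bE[R(T)]\geq c_0\log(T)/T^2$ for all large $T$.
\end{proposition}

This complement plays no part in the proof of Theorem~\ref{thm:main}. We establish it in Appendix~\ref{app:lower}.

\section{Conclusion}

For a basis of covariates, the regret of online A-optimal design is a multiple of a $\chi^2$ divergence, and one comparison of indices keeps the sampling proportions close to the optimal ones. These two facts give the fast rate of \citet{fpvp} with the right power of the logarithm. The argument relies on the loss being a sum over the arms. This property fails in general with more than $d$ covariates, and we do not address the slower rates that they obtain in that case.

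\begin{thebibliography}{}

\bibitem[Antos et~al., 2010]{antos}
Antos, A., Grover, V., and Szepesv\'ari, C. (2010).
\newblock Active learning in heteroscedastic noise.
\newblock {\em Theoretical Computer Science}, 411(29--30):2712--2728.

\bibitem[Aznag et~al., 2023]{aznag23}
Aznag, A., Cummings, R., and Elmachtoub, A.~N. (2023).
\newblock An active learning framework for multi-group mean estimation.
\newblock In {\em Advances in Neural Information Processing Systems 36}.

\bibitem[Aznag et~al., 2025]{aznag25}
Aznag, A., Cummings, R., and Elmachtoub, A.~N. (2025).
\newblock An active learning framework for multi-group mean estimation.
\newblock Extended version, arXiv:2505.14882.

\bibitem[Berthet and Perchet, 2017]{ucbfw}
Berthet, Q. and Perchet, V. (2017).
\newblock Fast rates for bandit optimization with upper-confidence Frank--Wolfe.
\newblock In {\em Advances in Neural Information Processing Systems 30}, pages 2225--2234.

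\bibitem[Carpentier et~al., 2011]{carpentier}
Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., and Auer, P. (2011).
\newblock Upper-confidence-bound algorithms for active learning in multi-armed bandits.
\newblock In {\em Algorithmic Learning Theory}, pages 189--203. Extended version with A.~Antos, arXiv:1507.04523.

\bibitem[Carpentier and Munos, 2011]{mcucb}
Carpentier, A. and Munos, R. (2011).
\newblock Finite-time analysis of stratified sampling for Monte Carlo.
\newblock In {\em Advances in Neural Information Processing Systems 24}, pages 1278--1286.

\bibitem[Carpentier et~al., 2015]{cma}
Carpentier, A., Munos, R., and Antos, A. (2015).
\newblock Adaptive strategy for stratified Monte Carlo sampling.
\newblock {\em Journal of Machine Learning Research}, 16:2231--2271.

\bibitem[Fontaine et~al., 2019]{regularized}
Fontaine, X., Berthet, Q., and Perchet, V. (2019).
\newblock Regularized contextual bandits.
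\newblock In {\em Proceedings of Machine Learning Research}, volume~89, pages 2144--2153.

\bibitem[Fontaine et~al., 2021]{fpvp}
Fontaine, X., Perrault, P., Valko, M., and Perchet, V. (2021).
\newblock Online A-optimal design and active linear regression.
\newblock In {\em International Conference on Machine Learning}. arXiv:1906.08509.

\bibitem[Neyman, 1934]{neyman}
Neyman, J. (1934).
\newblock On the two different aspects of the representative method.
\newblock {\em Journal of the Royal Statistical Society}, 97(4):558--625.

\bibitem[Pukelsheim, 2006]{pukelsheim}
Pukelsheim, F. (2006).
\newblock {\em Optimal Design of Experiments}.
\newblock SIAM.

\bibitem[Wainwright, 2019]{wain}
Wainwright, M.~J. (2019).
\newblock {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
\newblock Cambridge University Press.

\bibitem[Wei et~al., 2025]{wei}
Wei, Z., Zhong, H., and Li, X. (2025).
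\newblock Exploration-free algorithms for multi-group mean estimation.
\newblock arXiv:2510.10374.

\end{thebibliography}

\appendix

\section{Concentration arguments}\label{app:conc}

We follow the textbook treatment of squares of subgaussian variables \citep[see, e.g.,][Chapter~2]{wain}.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Fix $k$ and $n\geq m_k$. Let $Z_i=\eps_k^{(i)}/\kappa$ and $v=\sqrt{3\log(T)/n}$. Since $n\geq600\log T$, we have $v\leq1/2$. The empirical variance is invariant under translation, so
\[
\frac{\hsig_{k,n}^2-\sigma_k^2}{\kappa^2}=U-V^2,\qquad\text{where}\quad U=\frac1n\sum_{i=1}^n\big(Z_i^2-\bE Z_i^2\big),\quad V=\frac1n\sum_{i=1}^nZ_i.
\]
If $G$ is a standard Gaussian variable independent of $Z_i$, then
\begin{equation}\label{eq:square}
\bE e^{Z_i^2/4}=\bE e^{GZ_i/\sqrt2}\leq\bE e^{G^2/4}=\sqrt2.
\end{equation}
For $|\lambda|\leq1/4$, comparing power series gives $e^{\lambda Z_i^2}\leq1+\lambda Z_i^2+16\lambda^2(e^{Z_i^2/4}-1)$. Since $16(\sqrt2-1)\leq9$, it follows that $\bE e^{\lambda Z_i^2}\leq\exp(\lambda\bE Z_i^2+9\lambda^2)$. We apply the Chernoff bound to $nU$ with $\lambda=\pm v/3$, and to $nV$ with $\lambda=\pm\sqrt v$:
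\[
\bP(|U|>6v)\leq2e^{-nv^2},\qquad\bP(V^2>v)\leq2e^{-nv/2}\leq2e^{-nv^2}.
\]
Thus, outside an event of probability at most $4e^{-nv^2}=4/T^3$,
\[
\left|\frac{\hsig_{k,n}^2}{\sigma_k^2}-1\right|\leq\frac{7v\kappa^2}{\sigma_k^2}=\sqrt{\frac{147}{600}\cdot\frac{m_k}{n}}\leq\frac12\sqrt{\frac{m_k}n}.
\]
A union bound over at most $dT$ pairs $(k,n)$ ends the proof.
\end{proof}

\section{Analysis of the bandit algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Every arm is queried at least once, so by Lemma~\ref{lem:loss} we always have
\begin{equation}\label{eq:trivial}
R(T)\leq\frac{L(p_T)}T=\sum_{k=1}^d\frac{w_k^2\sigma_k^2}{T_k(T)}\leq S^2.
\end{equation}
Assume \eqref{eq:large}. The two initial phases then use at most $T/8+T/2$ queries, and $N_k\geq n_k\geq m_k$ for all $k$. Suppose that $\cE$ holds. If the loop never selects arm $k$, then $T_k(T)=N_k\leq\pst_kT$ by Lemma~\ref{lem:init}. Otherwise $T_k(T)=T_k(t)+1$, where $t$ is the last step at which $k$ is selected, and Lemma~\ref{lem:key} applies. In both cases
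\[
T_k(T)\leq\pst_kT+2\sqrt{MT}+1\leq\pst_kT+3\sqrt{MT}.
\]
The coordinates of $p_T-\pst$ sum to zero, so
\begin{equation}\label{eq:l1}
\|p_T-\pst\|_1=2\sum_{k=1}^d(p_{T,k}-\pst_k)_+\leq6d\sqrt{\frac MT}\leq\frac{\pmin}2.
\end{equation}
In particular $p_{T,k}\geq\pmin/2$ for all $k$, and Lemma~\ref{lem:loss} gives, on $\cE$,
\[
R(T)=\frac{S^2}T\sum_{k=1}^d\frac{(p_{T,k}-\pst_k)^2}{p_{T,k}}\leq\frac{2S^2}{\pmin T}\,\|p_T-\pst\|_1^2\leq\frac{72\,d^2S^2M}{\pmin T^2}.
\]
By \eqref{eq:trivial} and Proposition~\ref{prop:conc}, the complement of $\cE$ adds at most $4dS^2/T^2$ to the expectation. As $M\geq4$, the explicit bound follows.

Finally, the pilot sizes \eqref{eq:pilot} satisfy $n_k\geq m_k$, and both $n_k$ and $M$ are $\bigo(\log T)$. So \eqref{eq:large} holds for all $T\geq T_0$, where $T_0$ depends only on $\Gamma$, the $\sigma_k$ and $\kappa$. The budgets $T<T_0$ are covered by \eqref{eq:trivial} once $C\geq S^2T_0^2/\log2$.
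\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
We take $T$ large. All constants and all $\bigo(\cdot)$ and $o(\cdot)$ bounds below are deterministic and depend only on the instance.

Kolmogorov's inequality states that $\bP(\max_{n\leq T}|\sum_{i\leq n}\xi_i|\geq a)\leq a^{-2}\sum_{i\leq T}\Var\xi_i$ for independent centered variables $\xi_i$ and $a>0$. We apply it to the $2d$ sequences $(\eps_j^{(i)})_i$ and $((\eps_j^{(i)})^2-\sigma_j^2)_i$, whose variances are uniformly bounded thanks to \eqref{eq:square}. With probability at least $3/4$, all their partial sums up to $T$ are $\bigo(\sqrt T)$. We work on the intersection of this event with $\cE$, which has probability at least $1/2$. There $p^o_j\geq\pst_j/\sqrt3$, so $N_j\geq\pst_jT/4$ for all $j$. Every empirical variance used in the loop is therefore within $\bigo(T^{-1/2})$ of the true one.

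Let $k$ maximize $\pst_k$. Since $\pst$ is not uniform,
\[
\gamma=\sum_{j=1}^d\sqrt{\pst_j}-\frac1{\sqrt{\pst_k}}=\sum_{j=1}^d\pst_j\bigg(\frac1{\sqrt{\pst_j}}-\frac1{\sqrt{\pst_k}}\bigg)>0.
\]
We have $N_k\leq(1/8+\sqrt3/2)\pst_kT$ by the proof of Lemma~\ref{lem:init}, while $T_k(T)=\pst_kT+o(T)$ by \eqref{eq:l1}. So the loop selects $k$ at least once. Let $t$ be the last step at which it does. Lemma~\ref{lem:key} gives $\pst_kt\geq T_k(T)-1-2\sqrt{MT}$. Hence $t=T-o(T)$, and $p_t=\pst+o(1)$ by \eqref{eq:l1}.

Write $\theta=2\sqrt{3\log(t+1)/t}$, so that $B_j(t)=\theta/\sqrt{p_{t,j}}$. As $I_k(t)$ is the largest index, $I_k(t)\geq\sum_jp_{t,j}I_j(t)$. Replacing the empirical variances by the true ones, we obtain
\[
S^2\Big(\frac{\pst_k}{p_{t,k}}\Big)^2+\frac\theta{\sqrt{p_{t,k}}}\geq L(p_t)+\theta\sum_{j=1}^d\sqrt{p_{t,j}}-\bigo(T^{-1/2}).
\]
Now $L(p_t)\geq S^2$ and $T^{-1/2}=o(\theta)$, so $(\pst_k/p_{t,k})^2\geq1+\gamma\theta/(2S^2)$. Together with $p_{T,k}\leq p_{t,k}+1/T$, this yields $\pst_k-p_{T,k}\geq c_1\sqrt{\log(T)/T}$ for some constant $c_1>0$. By Lemma~\ref{lem:loss}, $R(T)\geq c_1^2S^2\log(T)/T^2$ with probability at least $1/2$. Since $R(T)\geq0$ always, the claim follows.
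\end{proof}

\end{document}
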